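# Tensor-BEKK from Short Samples: Polynomial-Time Estimation from Polylogarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Returns classified by several characteristics form tensors whose number of cells, $d$, can far exceed the number of observation dates, $T$. The Tensor-BEKK (T-BEKK) model of Gong and Jiang (2026) describes their conditional covariance with Kronecker-structured coefficients. Its estimation theory, however, fixes $d$ and relies on the global minimizer of a nonconvex criterion. We show that a stable, well-conditioned Gaussian T-BEKK model with comparable mode dimensions can be learned in polynomial time once $T$ exceeds a power of $\log d$. The result covers every tensor order $m\ge2$ and dense, noncommuting coefficients, and it needs no starting value. Up to logarithmic factors, the estimator recovers the intercept, ARCH and GARCH matrices at rate $T^{-1/2}$ for $T\le d$. For $T\le\min(p,d)$, it recovers the normalized mode-specific ARCH and GARCH factors at rate $\{p/(Td)\}^{1/2}$, where $p$ is the sum of the squared mode dimensions. Minimax lower bounds match both rates up to logarithmic factors. Consistent spillover tests and covariance forecasts follow.

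**Keywords:** tensor-valued volatility; BEKK model; Kronecker structure; minimax rate; spectral method.

## 1 Introduction

Sorting assets by country, industry and firm characteristics produces a tensor of returns at each date. Finer sorts enlarge the tensor quickly, while the period over which one volatility model remains credible does not grow. Gong and Jiang (2026) proposed the T-BEKK model for such data. It imposes Kronecker structure on the coefficients of the BEKK recursion of Engle and Kroner (1995), so that a tensor with $d=d_1\cdots d_m$ cells is governed by about $p=\sum_kd_k^2$ parameters. Their quasi-likelihood theory holds for fixed $d$. For large tensors they pass to a factor model with a latent core of fixed size. This leaves open whether the Kronecker restriction itself overcomes the statistical and computational cost of dimension.

Related results fall into three groups. The first treats vector volatility models. Classical likelihood theory fixes the dimension (Comte and Lieberman, 2003), and work on large systems has concentrated on tightly restricted dynamics such as scalar BEKK (Pakel et al., 2021; Ding and Zheng, 2022). The closest finite-sample result is that of Chen, Lin and Zhu (2025), who obtain minimax rates for sparse BEKK-ARCH models with heavy tails. Their model has no GARCH term, and their sample size must exceed the dimension. The second group treats independent Gaussian tensors with Kronecker covariance, for which very few observations suffice (Franks et al., 2026; He and Cheng, 2026). There the likelihood is geodesically convex and there are no dynamics. The third group treats matrix and tensor autoregressions (Chen, Xiao and Yang, 2021; Li and Xiao, 2021), whose coefficients are visible in autocovariances.

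These methods do not transfer to T-BEKK. All autocovariances at nonzero lags vanish, the GARCH term brings in infinitely many lags, and neither the conditional nor the unconditional covariance is in general a Kronecker product.

This paper makes three contributions. First, we give a spectral procedure that locates the ARCH and GARCH factors from polylogarithmically many observations, with no prior approximation to them. Second, we show that a short sequence of convex least squares problems refines this estimate to the minimax rate, up to logarithmic factors. To our knowledge, this is the first polynomial-time guarantee for a BEKK model with dense, unknown ARCH and GARCH matrices when $T\ll d$. An unrestricted BEKK model needs $T$ of order at least $d$, so the Kronecker restriction reduces the required sample length exponentially. Third, we derive guarantees for mode-specific spillover measures and covariance forecasts in the same regime.

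Several ingredients have precedents. Writing a Gaussian ARCH model as a random coefficient autoregression is classical (Tsay, 1987; Klüppelberg and Pergamenchtchikov, 2004; Pedersen and Wintenberger, 2018). The rearrangement of Kronecker products is due to Van Loan and Pitsianis (1993). Our subspace step is related to spectral methods for tensor PCA (Hopkins et al., 2015) and for mixtures of regressions and dynamical systems (Kong et al., 2020; Chen and Poor, 2022). The refinement follows the Gauss–Newton approach to low-rank tensors (Luo and Zhang, 2023), and its analysis uses a small-ball argument in the spirit of Simchowitz et al. (2018). The main new device is an eighth-order statistic that cancels the hidden random coefficients and makes it possible to solve Yule–Walker equations at a single date.

Section 2 states the model and assumptions. Section 3 presents the estimator and its theory. Section 4 treats spillovers and forecasts, and Section 5 concludes. The proofs follow in the supplement.

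*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the trace norm, and $\|Z\|_{(r)}=(\mathbb E\|Z\|^r)^{1/r}$. For $n\times n$ matrices, let
$$|M|=n^{-1/2}\|M\|_F,\qquad \operatorname{dist}(M,N)=\min\{|M-N|,|M+N|\}.$$
Then $|M\otimes N|=|M||N|$ and $|MN|\le\|M\||N|$. The mode-$k$ unfolding of $x\in\mathbb R^d$ is the $d_k\times d_{-k}$ matrix $X_{(k)}$, where $d_{-k}=d/d_k$. The operator $D^{(k)}$ applies $D$ along mode $k$ only, and $\operatorname{Tr}_{-k}$ is the partial trace over the other modes. We identify $\mathbb R^{d\times d}$ with $\bigotimes_k\mathbb R^{d_k\times d_k}$, so that Kronecker products are rank-one tensors. To *clip* a matrix to an interval is to move each singular value to the nearest point of that interval.

## 2 The T-BEKK model

### 2.1 Model specification

Fix $m\ge2$. The vectorized tensor $x_t\in\mathbb R^d$ follows
$$x_t=H_t^{1/2}\eta_t,\qquad H_t=\Omega+Ax_{t-1}x_{t-1}^\top A^\top+BH_{t-1}B^\top,\tag{2.1}$$
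with independent $N(0,I_d)$ innovations $\eta_t$ and
$$\Omega=\bigotimes_k\Omega_k,\qquad A=a\bigotimes_kA_k,\qquad B=b\bigotimes_kB_k,\qquad |A_k|=|B_k|=1 .$$
The positive scalars $a$ and $b$ carry the overall strength of the ARCH and GARCH effects. The factors $A_k$ and $B_k$ describe transmission along mode $k$ and are identified only up to sign.

**Assumption 2.1.** There are constants $\kappa,\beta_1,\dots,\beta_m\ge1$ and $\bar b>0$, with $\beta:=\bar b\prod_k\beta_k<1$, such that:

(i) $a$, the eigenvalues of $\Omega$ and the singular values of each $A_k$ lie in $[1/\kappa,\kappa]$;

(ii) $b\in[1/\kappa,\bar b]$, and the singular values of $B_k$ lie in $[1/\kappa,\beta_k]$.

In particular $\|B\|\le\beta$. The factors may be dense and far from the identity. Arbitrary orthogonal matrices, for example, are allowed.

### 2.2 Stationarity

Let $\xi=(\xi_{t,j})_{t\in\mathbb Z,\,j\ge1}$ be independent standard normal variables. Define
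$$\Theta_{t,j}=\xi_{t,j}B^{j-1}A,\qquad \Psi_{s,s}=I_d,\qquad \Psi_{t,s}=\sum_{j=1}^{t-s}\Theta_{t,j}\Psi_{t-j,s}\quad(t>s).$$

**Assumption 2.2.** For some $q\in(4,8]$ and $\rho\in[\beta,1)$, we have $\|\Psi_{h,0}\|_{(q)}\le\kappa\rho^h$ for all $h\ge0$.

This is a dimension-free condition on moments of order above four. Let $\mathcal P$ be the class of models satisfying both assumptions. The constants defining $\mathcal P$ are treated as known, and $C,c$ denote positive constants depending only on them and on $m$.

**Proposition 2.3.** Let $e_t$ be independent $N(0,\Gamma)$ vectors, independent of $\xi$, where $\Gamma=\sum_{j\ge0}B^j\Omega(B^j)^\top$. For a model in $\mathcal P$, the unique strictly stationary solution of (2.1) has the law of $x_t=\sum_{s\le t}\Psi_{t,s}e_s$. This process satisfies
$$x_t=e_t+\sum_{j\ge1}\Theta_{t,j}x_{t-j}.\tag{2.2}$$

Representation (2.2) explains why a short sample can be informative. Each date contributes $d$ equations, but only $O(\log d)$ new scalars $\xi_{t,j}$ have a non-negligible effect. The next result gives primitive conditions for stability.

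**Proposition 2.4.** Let $\|A\|\le\alpha$ and $\|B\|\le\nu$, where $0<\nu<1$. The bound in Assumption 2.2 holds, with $\kappa$ and $\rho<1$ depending only on $(\alpha,\nu)$, in each of the following cases:

(i) $\alpha^2\le c_0(1-\nu^2)$, where $c_0>0$ is an absolute constant, with $q=8$;

(ii) $AB=BA$ and $15\alpha^6+9\alpha^4\nu^2+3\alpha^2\nu^4+\nu^6<1$, with $q=6$.

Part (i) allows arbitrary noncommuting matrices and persistence arbitrarily close to one. The inequality in (ii) is the sixth-moment condition for univariate Gaussian GARCH(1,1). It holds, for instance, at $\alpha^2=0.05$ and $\nu^2=0.9$.

## 3 Estimation and finite-sample theory

We observe $x_1,\dots,x_T$ from the stationary solution. Choose any $L\ge\log d+p/d$, and put
$$J=\Big\lceil\frac{100\log d}{\log(1/\rho)}\Big\rceil,\qquad \delta=\Big(\frac{p+T}{Td}\Big)^{1/2}.$$
If $\max_kd_k^2=O(d)$, one may take $L$ of order $\log d$. This covers all tensors with comparable mode dimensions. We measure the error of estimated factors by
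$$\operatorname{err}=\max_k\max\{\operatorname{dist}(\hat A_k,A_k),\operatorname{dist}(\hat B_k,B_k)\}.$$

Both stages of the estimator use the following *extraction map*. Its input consists of two finite families $(\Phi_{t,1})_t$ and $(\Phi_{t,2})_t$ of $d\times d$ matrices. Unfold family $j$ into a matrix whose rows are indexed by the $d_k^2$ coordinates of mode $k$, and whose columns are indexed by $t$ and the other modes. Let $G_{j,k}\in\mathbb R^{d_k\times d_k}$ be a leading left singular vector, scaled so that $|G_{j,k}|=1$. The output is
$$\hat A_k=G_{1,k}\ \text{ clipped to }[1/\kappa,\kappa],\qquad \hat B_k=\frac{G_{2,k}\hat A_k^{-1}}{|G_{2,k}\hat A_k^{-1}|}\ \text{ clipped to }[1/\kappa,\beta_k].$$
Factors whose singular values lie in these intervals are called *admissible*.

### 3.1 Spectral initialization

For a constant $K_1$, set
$$\ell=\lceil K_1\log L\rceil,\qquad \omega=(\rho^4/256)^\ell,\qquad n=\lfloor T/(6J)\rfloor,\qquad t_i=2Ji.$$

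**Step 1 (mode subspaces).** For $0\le h\le\ell$ and each mode $k$, let $\hat M_{k,h}$ be the symmetric part of the average of
$$d^{-2}\,(x_s^\top x_t)(x_{s-h}^\top x_{t-h})\,\big(X_{s,(k)}X_{t,(k)}^\top\big)\otimes\big(X_{s-h,(k)}X_{t-h,(k)}^\top\big)\tag{3.1}$$
over the pairs $(s,t)=(t_{2i-1},t_{2i})$, $1\le i\le n$. Let $P_{k,h}$ project onto the eigenvectors of $\hat M_{k,h}$ with eigenvalues above $2\omega$. Put $P_h=\bigotimes_kP_{k,h}$, a projector on $\mathbb R^{d\times d}$.

**Step 2 (Yule–Walker equations at one date).** Let $t^*=t_{2n+1}$. For $0\le i\le j\le\ell$, set $\hat S_{ij}=P_{j-i}(x_{t^*-i}x_{t^*-j}^\top)$, and set $\hat S_{ji}=\hat S_{ij}^\top$ when $i<j$. Let $\hat{\mathbf S}$ be the Frobenius projection of $(\hat S_{ij})_{1\le i,j\le\ell}$ onto the symmetric matrices with eigenvalues at least $L^{-3}$. Compute
$$(\hat\Theta_1,\dots,\hat\Theta_\ell)=(\hat S_{01},\dots,\hat S_{0\ell})\,\hat{\mathbf S}^{-1},$$
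and apply the extraction map to $\hat\Theta_1$ and $\hat\Theta_2$.

Given $\xi$, the process is Gaussian and has nonzero autocovariances. These depend on $\xi$ and average to zero over time. The scalar weight in (3.1) correlates with the hidden coefficients at the two dates and prevents this cancellation. Step 1 thereby finds small subspaces that nearly contain the conditional autocovariances, and Step 2 uses them to denoise a single outer product.

**Proposition 3.1.** For every $K>0$ there are $K_1$ and $C_0$ with the following property. If $L^{C_0}\le T\le d$, then for every model in $\mathcal P$, Steps 1 and 2 give $\operatorname{err}\le L^{-K}$ with probability at least $1-C_0/L$.

### 3.2 Least squares refinement

Given admissible factors, define
$$\hat V_{j,k}=\kappa^{-1}(\hat B_k/\beta_k)^{j-1}\hat A_k,\qquad \hat V_j=\bigotimes_k\hat V_{j,k},\qquad \bar u_j=\kappa^{m+1}L\beta^{j-1}.$$
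Let $\hat V_j[k;D]$ be $\hat V_j$ with its $k$th factor replaced by $D$. For an array $\Phi=(\Phi_{t,j})_{J<t\le T,\,1\le j\le J}$, let
$$\mathcal L(\Phi)=\frac1{Td}\sum_{t=J+1}^T\Big\|x_t-\sum_{j=1}^J\Phi_{t,j}x_{t-j}\Big\|^2 .$$

**Step 3 (refinement).** Repeat the following round $\lceil\log_2d\rceil$ times.

(a) Minimize $\mathcal L$ over $\Phi_{t,j}=w_{t,j}\hat V_j$, subject to $|w_{t,j}|\le\bar u_j$. Denote the fitted scalars by $\hat u_{t,j}$.

(b) Minimize $\mathcal L$ over
$$\Phi_{t,j}=w_{t,j}\hat V_j+\hat u_{t,j}\sum_k\hat V_j[k;D_{j,k}],\qquad |w_{t,j}|\le\bar u_j,\quad\|D_{j,k}\|\le2 .$$
Denote the fitted array by $\tilde\Theta$.

(c) Update the factors by applying the extraction map to $(\tilde\Theta_{t,1})_t$ and $(\tilde\Theta_{t,2})_t$.

Both minimizations are convex, and they need only be solved to within $1/d$ of the optimal value.

**Proposition 3.2.** There are $K$, $C$ and $C_0$ with the following property. If $L^{C_0}\le T\le d$, then for every model in $\mathcal P$ there is an event of probability at least $1-C_0/L$ on which one round maps *all* admissible factors with error $\varepsilon\le L^{-K}$ to admissible factors with error at most $\varepsilon/2+L^C\delta\le L^{-K}$.

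Because the event is uniform over the input, the same data can be used in every round.

**Step 4 (scales and intercept).** From the last round, compute $\mu_j=\{(T-J)^{-1}\sum_t|\tilde\Theta_{t,j}|^2\}^{1/2}$ for $j=1,2$. Set
$$\hat a=\min(\kappa,\mu_1),\qquad \hat b=\min\Big(\bar b,\frac{\mu_2}{\mu_1\prod_k|\hat B_k\hat A_k|}\Big),\qquad \hat A=\hat a\bigotimes_k\hat A_k,\qquad \hat B=\hat b\bigotimes_k\hat B_k.$$
Write $f_k(y)=Y_{(k)}Y_{(k)}^\top/d_{-k}$. Let $\hat O_k$ be the Frobenius projection of
$$T^{-1}\sum_{t=1}^T\{f_k(x_t)-f_k(\hat Ax_t)-f_k(\hat Bx_t)\}$$
onto the symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. Finally, put $\hat\Omega=(\operatorname{tr}\hat O_1/d_1)^{1-m}\bigotimes_k\hat O_k$.

### 3.3 Convergence rates and optimality

The following is our main result.

**Theorem 3.3.** There are constants $K_1$, $C_1$ and $C_0>4C_1$, depending only on $m$ and the constants defining $\mathcal P$, such that the following holds whenever $L^{C_0}\le T\le d$. For every model in $\mathcal P$, with probability at least $1-C_0/L$, Steps 1–4 run in time polynomial in $d$ and give
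$$\operatorname{err}\le L^{C_1}\Big(\frac{p+T}{Td}\Big)^{1/2},\tag{3.2}$$
$$\operatorname{dist}(\hat A,A)+\operatorname{dist}(\hat B,B)+|\hat\Omega-\Omega|\le\frac{L^{C_1}}{\sqrt T}.\tag{3.3}$$

Consider an $n_0\times n_0\times n_0$ tensor. A number of dates polylogarithmic in $n_0$ suffices to estimate the whole model. For $T\le n_0^2$, the squared error of the factors is $1/(n_0T)$ up to logarithms, so it *decreases* as the tensor grows. For a square matrix, polylogarithmically many dates again suffice, even though the model has more parameters than one observation has entries.

For the lower bounds, suppose that $\mathcal P$ contains all models with $\Omega=I_d$, orthogonal factors, $b=b_0$ and $a\in[a_0,2a_0]$, for some fixed $a_0,b_0>0$. By Proposition 2.4(i), this holds for suitable class constants whenever $4a_0^2\le c_0(1-b_0^2)$.

**Theorem 3.4.** Let $m\ge1$ and $T\ge J$, and let $d$ be sufficiently large. For any estimator, each of the following events has probability at least $1/3$ under some model in $\mathcal P$, where $r=c\min\{1,p/(Td)\}^{1/2}$ and $c$ may also depend on $a_0,b_0$:
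$$\max_k\operatorname{dist}(\hat A_k,A_k)\ge r,\qquad \max_k\operatorname{dist}(\hat B_k,B_k)\ge r,\qquad \operatorname{dist}(\hat A,A)\ge\frac c{\sqrt{T\log d}} .$$

When $L\asymp\log d$, the bound (3.3) is therefore minimax up to logarithms throughout its range, and so is (3.2) when $T\le p$. For $m=1$ we have $p=d^2$, and the theorem shows that an unrestricted BEKK model cannot be estimated consistently with $J\le T=O(d)$.

## 4 Mode-specific spillovers and covariance forecasts

Gong and Jiang (2026) measure spillovers along mode $k$ by $\pi_k^A=|\operatorname{off}(A_k)|^2/|A_k|^2$ and its analogue $\pi_k^B$, where $\operatorname{off}$ deletes the diagonal. These measures do not involve $a$ or $b$, so their plug-in estimates inherit the faster rate (3.2).

**Corollary 4.1.** On the event of Theorem 3.3, for all $k$ and $M\in\{A,B\}$,
$$\big|(\hat\pi_k^M)^{1/2}-(\pi_k^M)^{1/2}\big|\le2L^{C_1}\delta .$$
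Consider the test that rejects $\pi_k^M=0$ when $\hat\pi_k^M>4L^{2C_1}\delta^2$. It has size at most $C_0/L$, and power at least $1-C_0/L$ against $\pi_k^M>16L^{2C_1}\delta^2$.

Next, let $\hat H_{T+1}$ be obtained from the recursion (2.1) with the estimated coefficients, starting from $\hat H_1=0$.

**Corollary 4.2.** Under the conditions of Theorem 3.3, with probability at least $1-C/L$,
$$\|\hat H_{T+1}-H_{T+1}\|_*\le L^CT^{-1/2}\,\|H_{T+1}\|_* .$$

## 5 Conclusion

For stable Gaussian T-BEKK models with comparable mode dimensions, the Kronecker restriction reduces the required number of dates from at least order $d$ to a power of $\log d$. Nearly optimal accuracy is attainable in polynomial time, without a factor approximation.

The theory has limits. It uses Gaussian innovations and known bounds on the coefficients, and Assumption 2.2 is stronger than covariance stationarity. The exponents $C_0$ and $C_1$ are large and have not been optimized, so the theorem establishes feasibility and does not prescribe a practical sample size. When one mode dominates, the bounds lose powers of $p/d$. Non-Gaussian innovations and limit distributions in this regime remain to be studied.

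## Supplementary Material

### S.1 Proofs for Section 2

We use three standard facts.

**(G1)** If $y\sim N(0,S)$, $\|S\|\le\sigma^2$ and $f$ is convex, then $\mathbb Ef(y)\le\mathbb Ef(\sigma g)$ for standard Gaussian $g$. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

**(G2)** A standard Gaussian $n_1\times n_2$ matrix satisfies $\|G\|_{(r)}\le C(\sqrt{n_1}+\sqrt{n_2}+\sqrt r)$.

**(G3)** For i.i.d. matrices $F_i$ with dimensions at most $d^2$, and $1<r\le2$,
$$\mathbb E\Big\|n^{-1}\sum_{i\le n}F_i-\mathbb EF_1\Big\|\le C\sqrt{\log d}\;n^{1/r-1}\|F_1\|_{(r)} .$$
To see this, symmetrize and apply the Rademacher bound $\mathbb E_\epsilon\|\sum\epsilon_iF_i\|\le\{2\log(2d^2)\sum\|F_i\|^2\}^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Then use $(\sum\|F_i\|^2)^{1/2}\le(\sum\|F_i\|^r)^{1/r}$.

**Proof of Proposition 2.3.** The series converges absolutely in $q$th mean, and rearranging it gives (2.2). Given the variables $(e_s,\xi_{s,\cdot})_{s<t}$, the vector $x_t$ is centered Gaussian with covariance
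$$H_t=\Gamma+\sum_{j\ge1}B^{j-1}Ax_{t-j}x_{t-j}^\top(B^{j-1}A)^\top .$$
This matrix satisfies the recursion in (2.1), and the vectors $H_t^{-1/2}x_t$ are independent standard normal. The matrix $\Sigma=\mathbb Ex_tx_t^\top$ satisfies
$$\Sigma=\Omega+A\Sigma A^\top+B\Sigma B^\top.\tag{S.1}$$
Since $\Omega$ is positive definite, $A\otimes A+B\otimes B$ has spectral radius below one. Under this condition and Gaussian innovations, the strictly stationary solution is unique (Boussama et al., 2011, Theorem 2.4). ∎

**Proof of Proposition 2.4.** (i) Put $N=\lceil1/(1-\nu)\rceil$, so that $\nu^N\le e^{-1}$ and $\alpha^2N\le4c_0$. Divide time into blocks $I_i=\{iN,\dots,(i+1)N-1\}$. Let $Y_i$ stack the matrices $\Psi_{t,0}$, $t\in I_i$, and let $\boldsymbol\Theta_{ii'}=(1_{s<t}\Theta_{t,t-s})_{t\in I_i,s\in I_{i'}}$. Then
$$\|Y_0\|\le\|(I-\boldsymbol\Theta_{00})^{-1}\|,\qquad Y_i=(I-\boldsymbol\Theta_{ii})^{-1}\sum_{i'<i}\boldsymbol\Theta_{ii'}Y_{i'}\quad(i\ge1).$$

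By the dilation theorem of Sz.-Nagy (1953), there is a unitary operator $U$ such that $(B/\nu)^j$ is a compression of $U^j$ for all $j\ge0$. Let $G_{ii'}$ have entries $g_{ts}=1_{s<t}\xi_{t,t-s}\nu^{t-s-1}$. The identity
$$(g_{ts}U^{t-s-1})_{t,s}=\operatorname{diag}(U^t)\,(G_{ii'}\otimes I)\operatorname{diag}(U^{-s-1})$$
gives $\|\boldsymbol\Theta_{ii'}\|\le\alpha\|G_{ii'}\|$. Hence (G1) and (G2) yield
$$\|\boldsymbol\Theta_{ii'}\|_{(r)}\le C\alpha\sqrt{N+r}\;e^{-(i-i'-1)_+},$$
with an absolute constant $C$. As $\boldsymbol\Theta_{ii}^N=0$, for small $c_0$ we obtain
$$\|(I-\boldsymbol\Theta_{ii})^{-1}\|_{(16)}\le\sum_{j<N}(C\alpha\sqrt{17N})^j\le2 .$$

Block row $i$ is independent of the earlier $Y_{i'}$. Thus, for small $c_0$, the numbers $y_i=\|Y_i\|_{(8)}$ satisfy $y_0\le2$ and $y_i\le\frac1{10}\sum_{i'<i}e^{-(i-i'-1)}y_{i'}$. Induction gives $y_i\le2^{1-i}$, and so $\|\Psi_{h,0}\|_{(8)}\le4\cdot2^{-h/N}$.

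(ii) Write $\Psi_{h,0}=\sum_{i=0}^h\psi_{h,i}A^iB^{h-i}$, where each $\psi_{h,i}$ is a polynomial in $\xi$ with nonnegative coefficients. Put $\psi_h=\sum_i\psi_{h,i}\alpha^i\nu^{h-i}$. Gaussian monomials have nonnegative means, so each summand has sixth moment at most $\mathbb E\psi_h^6$. Consequently $\|\Psi_{h,0}\|_{(6)}\le(h+1)\|\psi_h\|_{(6)}$.

For $h\ge1$, $\psi_h=v_h^{1/2}\zeta_h$ with independent standard normal $\zeta_h$, where $v_1=\alpha^2$ and $v_{h+1}=(\alpha^2\zeta_h^2+\nu^2)v_h$. Therefore
$$\mathbb E\psi_h^6=15\alpha^6\{\mathbb E(\alpha^2\zeta_1^2+\nu^2)^3\}^{h-1}.$$
The expression in braces is the polynomial in (ii), which is below one. ∎

### S.2 Auxiliary lemmas

We work with the process (2.2). In Sections S.2–S.5, $C_0$ is chosen last. The assertions are vacuous when $L\le C_0$, so we may assume that $L$ exceeds any prescribed constant. Exponents written as $L^C$ do not depend on $K$, $K_1$ or $C_0$. We use the inequalities
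$$J\le CL,\qquad \log T\le L,\qquad d_k^2\le Ld,\qquad 1/d\le\delta^2\le2L/T .$$

Given $\xi$, the process is centered Gaussian with autocovariances
$$\Sigma_{t,s}=\sum_{u\le\min(s,t)}\Psi_{t,u}\Gamma\Psi_{s,u}^\top .$$
The variables $\sigma_t=\|\Gamma\|^{1/2}\sum_{u\le t}\|\Psi_{t,u}\|$ satisfy $\|\Sigma_{t,s}\|\le\sigma_t\sigma_s$ and $\|\sigma_t\|_{(q)}\le C$. In particular $\|\Sigma\|\le C$.

Put $\phi_t=\max_kd_{-k}^{-1/2}\|X_{t,(k)}\|$. By (G1) and (G2), $\|\phi_t\|_{(q)}\le C\sqrt L$. For every $d_k\times d_k$ matrix $D$,
$$\|D^{(k)}x_t\|=\|DX_{t,(k)}\|_F\le\sqrt d\,|D|\,\phi_t .\tag{S.2}$$

*Coupling.* Construct $x^{[t]}=(x_s^{[t]})_{s\le t}$ by replacing the variables $(e_u,\xi_{u,\cdot})$, $u\le t-2J$, with fresh independent copies. This process has the stationary law and is independent of the data up to time $t-2J$. Copies attached to dates at least $2J$ apart are independent. Since $\Psi_{s,u}$ involves only $\xi_{v,\cdot}$ with $u<v\le s$,
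$$\|x_s-x_s^{[t]}\|_{(2)}\le C\sqrt d\,\rho^J\le Cd^{-99}\qquad(t-J\le s\le t).\tag{S.3}$$

Let $\mathcal E$ be the event that $|\xi_{t,j}|\le L$ for $1\le t,j\le T$. Its probability is at least $1-C/L$.

**Lemma S.1.** On $\mathcal E$, any block of consecutive observations within $\{1,\dots,T\}$ has conditional covariance at least $L^{-3}I$ given $\xi$.

*Proof.* Stacking (2.2) over the block gives $(I-\boldsymbol\Theta)\mathbf x=\mathbf e+\boldsymbol\mu$, where $\boldsymbol\mu$ depends only on $\xi$ and on earlier $e_s$. On $\mathcal E$ we have $\|I-\boldsymbol\Theta\|\le1+L\|A\|/(1-\beta)\le CL$. Since $\Gamma\succeq I/\kappa$, the covariance is at least $cL^{-2}I$. ∎

**Lemma S.2.** Let $F(x,y)$ be a bilinear map into matrices with dimensions at most $d^2$. Suppose that $\|F(x,y)\|\le C\|x\|\|y\|$ and $\|F(x_t,x_t)\|\le C\phi_t^2$. Then, with probability at least $1-1/L$,
$$\Big\|T^{-1}\sum_{t\le T}F(x_t,x_t)-\mathbb EF(x_1,x_1)\Big\|\le L^CT^{-1/2}.$$

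*Proof.* Split the dates into residue classes modulo $2J$. Replacing $x_t$ by $x_t^{[t]}$ costs at most $Cd^{-98}$ in expectation, by (S.3). Apply (G3) with $r=2$ to each class, and then Markov's inequality. ∎

**Lemma S.3.** Suppose that $\sum_t|\Phi_{t,j}-\Theta_{t,j}|^2\le\varepsilon^2\sum_t|\Theta_{t,j}|^2$ for $j=1,2$. Then the extraction map gives $\operatorname{err}\le C\varepsilon$.

*Proof.* The mode-$k$ unfolding of $(\Theta_{t,j})_t$ has rank one, with left factor $B_k^{j-1}A_k$. The best rank-one approximation of the perturbed unfolding differs from it by at most twice the perturbation in Frobenius norm. The angle between the left factors therefore has sine at most $2\varepsilon$.

After a choice of signs, $|G_{1,k}-A_k|+|G_{2,k}-\lambda B_kA_k|\le C\varepsilon$, where $\lambda=1/|B_kA_k|\in[1/\kappa,\kappa]$. Clipping is a nearest-point map onto a set that contains the true factor, so it at most doubles the error. The claim follows from
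$$G_{2,k}\hat A_k^{-1}-\lambda B_k=\{G_{2,k}-\lambda B_kA_k+\lambda B_k(A_k-\hat A_k)\}\hat A_k^{-1}.\qquad∎$$

### S.3 Proof of Proposition 3.1

Put $\tau=\rho^\ell$ and $R=16^\ell$, so that $\omega=\tau^4/R^2$. For fixed $K_1$, both $1/\tau$ and $1/\omega$ are bounded by powers of $L$. For large $C_0$ we also have $2\le\ell\le\min(J,L)$.

Fix $h\le\ell$, and regard
$$z=d^{-1/2}x_tx_{t-h}^\top,\qquad \bar z=\mathbb E(z\mid\xi)=d^{-1/2}\Sigma_{t,t-h}$$
as vectors in $\bigotimes_k\mathbb R^{d_k^2}$. Define
$$Q=\mathbb Ezz^\top,\qquad Q_0=\mathbb E\bar z\bar z^\top,\qquad M_k=\operatorname{Tr}_{-k}(Q^2).$$

*Part 1: population structure.* Wick's formula gives $\operatorname{Var}(x_t^\top Gx_{t-h}\mid\xi)\le2\sigma_t^2\sigma_{t-h}^2\|G\|_F^2$ for every $G$. Hence $0\preceq Q-Q_0\preceq(C/d)I$. Also $\operatorname{tr}Q_0=\mathbb E|\Sigma_{t,t-h}|^2\le C$. The ambient dimension is $d^2$, so
$$\operatorname{tr}M_k=\|Q\|_F^2\le2(\operatorname{tr}Q_0)^2+2d^2(C/d)^2\le C.\tag{S.4}$$

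Each $\Psi_{t,t-g}$ is a linear combination of the words of length $g$ in $A$ and $B$. Truncate both
$$\Sigma_{t,t-h}=\sum_{g\ge0}\Psi_{t,t-h-g}\Gamma\Psi_{t-h,t-h-g}^\top$$
and the series for $\Gamma$ after $\ell$ terms. The result lies in a nonrandom space $\mathcal S$ spanned by at most $\ell\sum_{g<\ell}2^{h+2g}\le R$ Kronecker products. By Assumption 2.2 and the Cauchy–Schwarz inequality,
$$\bar z=z^\circ+z^\perp,\qquad z^\circ\in\mathcal S,\qquad \mathbb E\|z^\perp\|^2\le C\tau^2 .\tag{S.5}$$

*Part 2: concentration.* Evaluate (3.1) with $x^{[s]}$ and $x^{[t]}$ in place of the data at the two dates. It then equals $F=\langle z,z'\rangle\operatorname{Tr}_{-k}(zz'^\top)$ for independent copies $z,z'$. In particular $\mathbb EF=M_k$, and the $n$ summands are i.i.d.

For independent standard Gaussian $d_k\times d_{-k}$ matrices $U,U'$, conditioning on $U'$ shows that
$$\|UU'^\top\|_{(8)}\le C\sqrt{d_k}\,(\sqrt{d_k}+\sqrt{d_{-k}})\le C\sqrt{Ld}.$$
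Condition on the $\xi$-variables of both copies and apply (G1) to each copy in turn. The conditional eighth-moment norms of $d^{-1/2}x_s^\top x_t$ and $d^{-1/2}X_{s,(k)}X_{t,(k)}^\top$ are then at most $C\sqrt L\,\sigma_s\sigma_t$. The same holds at lag $h$.

By Hölder's inequality, the conditional second-moment norm of $F$ is at most $L^C\sigma_s^2\sigma_{s-h}^2\sigma_t^2\sigma_{t-h}^2$. Independence of the copies gives $\|F\|_{(q/4)}\le L^C$. By (G3), the average of the summands differs from $M_k$ by at most $L^Cn^{4/q-1}$ in expectation.

With probability at least $1-C/d$, all observations and copies used in Steps 1 and 2 have norm at most $d^2$, and each observation is within $d^{-90}$ of its copy. On this event, returning to the data changes (3.1), and each outer product in Step 2, by at most $d^{-70}$. Since $q>4$, Markov's inequality and a union bound show that, for large $C_0$,
$$\max_{k,h}\|\hat M_{k,h}-M_k\|\le\omega\tag{S.6}$$
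with probability at least $1-C/L$. Here $M_k$ is taken at the corresponding lag $h$.

*Part 3: denoising.* Fix data up to time $t_{2n}$ for which (S.6) holds, and write $P_k=P_{k,h}$. By Weyl's inequality and (S.4), $\operatorname{rank}P_k\le C/\omega$. Every unit vector $v\in\ker P_k$ satisfies $v^\top M_kv\le3\omega$.

Let $E_k$ be the span of the $k$th factors of the Kronecker products that span $\mathcal S$. Let $\Pi_k$ project onto $(I-P_k)E_k$, and let $\Pi$ project onto $(I-P_k)^{(k)}\mathcal S$. Both have rank at most $R$, and $\Pi\preceq\Pi_k^{(k)}$. Therefore
$$\mathbb E\|\Pi\bar z\|^2\le\operatorname{tr}(\Pi Q)\le\sqrt R\,\{\operatorname{tr}(\Pi Q^2)\}^{1/2}\le\sqrt R\,\{\operatorname{tr}(\Pi_kM_k)\}^{1/2}\le R\sqrt{3\omega}=\sqrt3\,\tau^2 .$$
Here and below, expectations refer to a copy of the process independent of the fixed data.

Since $(I-P_k)^{(k)}z^\circ=\Pi z^\circ$, (S.5) gives $\mathbb E\|(I-P_k)^{(k)}\bar z\|^2\le C\tau^2$. We also have $I-P_h\preceq\sum_k(I-P_k)^{(k)}$. It follows that
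$$\mathbb E\|P_hz-\bar z\|^2=\mathbb E\|(I-P_h)\bar z\|^2+\operatorname{tr}\{P_h(Q-Q_0)\}\le C\tau^2+\frac{C}{\omega^md}\le C\tau^2,\tag{S.7}$$
where the last step uses $d\ge L^{C_0}$.

*Part 4: the Yule–Walker equations.* The copy $x^{[t^*]}$ is independent of the data used in Step 1. It has the same coefficients $\Theta_{t,j}$ as the original process for $t^*-2J<t\le t^*$. Let $S_{ij}$ be its conditional covariance between dates $t^*-i$ and $t^*-j$. By (S.7), stationarity and the coupling, with probability at least $1-C/L$,
$$\sum_{0\le i,j\le\ell}|\hat S_{ij}-S_{ij}|^2\le CL\ell^2\tau^2 .$$

For $1\le j\le\ell$, (2.2) gives
$$S_{0j}=\sum_{i=1}^{\ell}\Theta_{t^*,i}S_{ij}+Z_j,\qquad Z_j=\sum_{i>\ell}\Theta_{t^*,i}S_{ij},\qquad \mathbb E\|Z_j\|\le C\beta^\ell\le C\tau .$$
Let $\mathbf S=(S_{ij})_{1\le i,j\le\ell}$. Write $\boldsymbol\Theta$, $\mathbf D$ and $\mathbf Z$ for the block rows formed from $\Theta_{t^*,j}$, $S_{0j}$ and $Z_j$, $1\le j\le\ell$, and use hats for their estimates. On $\mathcal E$, we have $\|\boldsymbol\Theta\|\le CL$. Lemma S.1 gives $\mathbf S\succeq L^{-3}I$, so the projection in Step 2 does not increase the error. The identity
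$$\hat{\boldsymbol\Theta}-\boldsymbol\Theta=\{\hat{\mathbf D}-\mathbf D+\mathbf Z+\boldsymbol\Theta(\mathbf S-\hat{\mathbf S})\}\hat{\mathbf S}^{-1}$$
now yields $|\hat\Theta_j-\Theta_{t^*,j}|\le L^C\tau$ with probability at least $1-C/L$.

With probability at least $1-2/L$, also $|\xi_{t^*,j}|\ge1/L$ for $j=1,2$, and hence $|\Theta_{t^*,j}|\ge c/L$. Lemma S.3 gives $\operatorname{err}\le L^C\tau\le L^{C-K_1\log(1/\rho)}$. Choose $K_1$ large, and then $C_0$. ∎

### S.4 Proof of Proposition 3.2

For an array $\Phi$, put $(\Phi x)_t=\sum_{j\le J}\Phi_{t,j}x_{t-j}$ and
$$[\Phi]_F^2=T^{-1}\sum_{t,j}|\Phi_{t,j}|^2,\qquad [\Phi]_x^2=(Td)^{-1}\sum_t\|(\Phi x)_t\|^2,$$
where $J<t\le T$. Let $\Theta$ denote the true array with lags $j\le J$. Let $\mathcal F$ be the set of arrays of the form
$$\Phi_{t,j}=\sum_{i=1}^{2m+2}w_{t,j,i}\bigotimes_kU_{j,k,i},\qquad |w_{t,j,i}|\le L^2,\quad\|U_{j,k,i}\|\le1 .$$
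It contains the difference of any two feasible arrays in Step 3. On $\mathcal E$, it also contains the difference between a feasible array and $\Theta$.

**Lemma S.4.** With probability at least $1-C/L$, all $\Phi\in\mathcal F$ satisfy
$$(Td)^{-1}\sum_te_t^\top(\Phi x)_t\le\tfrac18[\Phi]_x^2+L^C\delta^2,\qquad [\Phi]_F\le L^C([\Phi]_x+\delta).\tag{S.8}$$

*Proof.* Discretize the scalars and the factors at resolution $d^{-10}$. This gives a net $\mathcal N\subset\mathcal F$ with $\log(L\,\#\mathcal N)\le CL^2(T+p)$, which approximates every $\Phi_{t,j}$ to within $d^{-8}$ in spectral norm. With probability at least $1-C/L$, $\sum_{t\le T}(\|x_t\|^2+\|e_t\|^2)\le LTd$. On that event, passing to the net changes $[\Phi]_F$, $[\Phi]_x$ and the linear term in (S.8) by at most $d^{-5}$. It thus suffices to treat net points, with $1/16$ in place of $1/8$.

For fixed $\Phi$, the vector $g_t=(\Phi x)_t$ is predictable. Hence
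$$\mathbb E\exp\Big\{\lambda\sum_te_t^\top g_t-\tfrac12\lambda^2\|\Gamma\|\sum_t\|g_t\|^2\Big\}\le1 .$$
Taking $\lambda=1/(8\|\Gamma\|)$ and a union bound over $\mathcal N$ proves the first inequality.

For the second, let $\boldsymbol\Phi$ be the banded block matrix that maps $\mathbf x=(x_1,\dots,x_T)$ to $(g_t)_t$. Then $\|\boldsymbol\Phi\|_F^2=Td[\Phi]_F^2$ and $\|\boldsymbol\Phi\|\le W:=(2m+2)JL^2$. Given $\xi$ in $\mathcal E$, Lemma S.1 expresses $\mathbf x$ as the sum of an $N(0,L^{-3}I)$ vector and an independent vector. A shift of the mean only decreases the Gaussian integral below, so
$$\mathbb E\Big[\exp\Big\{-\frac{L^3}{2W^2}\|\boldsymbol\Phi\mathbf x\|^2\Big\}\,\Big|\,\xi\Big]\le\det(I+W^{-2}\boldsymbol\Phi\boldsymbol\Phi^\top)^{-1/2}\le\exp\Big\{-\frac{\|\boldsymbol\Phi\|_F^2}{4W^2}\Big\}.$$
Markov's inequality and a union bound give $[\Phi]_F^2\le2L^3[\Phi]_x^2+CW^2L^2\delta^2$ on $\mathcal N$. ∎

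**Lemma S.5.** With probability at least $1-C/L$, for all modes $k\ne l$ and all $D,E$ with $\|D\|,\|E\|\le2$,
$$(Td)^{-1}\sum_{t\le T}\|D^{(k)}E^{(l)}x_t\|^2\le C|D|^2|E|^2+L^CT^{-1/2}|D||E| .$$

*Proof.* Let $F(x,y)$ be the matrix of the bilinear form $(U,V)\mapsto d^{-1}x^\top U^{(k)}V^{(l)}y$, in bases orthonormal for $|\cdot|$. Then $\|F(x,y)\|\le\|x\|\|y\|$. By (S.2) and the Cauchy–Schwarz inequality, $\|F(x_t,x_t)\|\le\phi_t^2$. So Lemma S.2 applies.

Take $U=D^\top D$ and $V=E^\top E$. The mean of the form is at most $\|\Sigma\||D|^2|E|^2$, while $|U|\le2|D|$ and $|V|\le2|E|$. ∎

Intersect $\mathcal E$ with the events of these two lemmas and with the events
$$T^{-1}\sum_{t\le T}\phi_t^4\le L^3,\qquad \Big|\frac1{T-J}\sum_{t=J+1}^T\xi_{t,j}^2-1\Big|\le\sqrt{L/T}\quad(j=1,2),\tag{S.9}$$
$$(Td)^{-1}\sum_{t=J+1}^T\Big\|\sum_{j>J}\Theta_{t,j}x_{t-j}\Big\|^2\le d^{-100}.$$
By Markov's inequality, the intersection has probability at least $1-C/L$. The rest of the argument is deterministic on this event.

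*An oracle inequality.* Let $\hat\Phi$ solve either problem in Step 3, and let $\Phi^\circ$ be feasible for that problem. Put $\Xi=\hat\Phi-\Phi^\circ$. Expanding $\mathcal L(\hat\Phi)\le\mathcal L(\Phi^\circ)+1/d$ gives
$$[\Xi]_x^2\le\frac2{Td}\sum_te_t^\top(\Xi x)_t+2\big([\Theta-\Phi^\circ]_x+d^{-50}\big)[\Xi]_x+\frac1d .$$
The first part of (S.8) yields $[\Xi]_x\le C[\Theta-\Phi^\circ]_x+L^C\delta$. Applying the second part to $\hat\Phi-\Theta$, we obtain
$$[\hat\Phi-\Theta]_F\le L^C\big([\Theta-\Phi^\circ]_x+\delta\big).\tag{S.10}$$

Now take admissible factors with error $\varepsilon\le1$, and choose the signs of the true factors to match them. Define $V_{j,k}$ and $V_j$ from the true factors as in Section 3.2. Then
$$\Theta_{t,j}=u_{t,j}V_j,\qquad u_{t,j}=\pm a\kappa^m\Big(b\prod_k\beta_k\Big)^{j-1}\xi_{t,j},\qquad |u_{t,j}|\le\bar u_j .$$
Both $V_{j,k}$ and $\hat V_{j,k}$ are products of $j$ contractions. Thus $\Delta_{j,k}=V_{j,k}-\hat V_{j,k}$ satisfies $\|\Delta_{j,k}\|\le2$ and $|\Delta_{j,k}|\le j\varepsilon$.

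*Step 3(a).* Take $\Phi^\circ_{t,j}=u_{t,j}\hat V_j$. Telescoping over modes and using (S.2) and (S.9) gives
$$[\Theta-\Phi^\circ]_x+[\Theta-\Phi^\circ]_F\le L^C\varepsilon .$$
Let $r_j^2=T^{-1}\sum_t(\hat u_{t,j}-u_{t,j})^2$. Admissibility implies $|\hat V_j|\ge\chi^j$ for a constant $\chi\in(0,1)$. By (S.10) and the constraints,
$$r_j\le\min\{L^C(\varepsilon+\delta)\chi^{-j},\ CL\beta^j\}.$$
Choose $\theta\in(0,1)$ with $\chi^{-\theta}\beta^{1-\theta}=1$. The weighted geometric mean of the two bounds gives
$$r_j\le L^C(\varepsilon+\delta)^\theta\qquad(j\le J).\tag{S.11}$$

*Step 3(b).* Take the feasible array $\Phi^\circ$ with $w_{t,j}=u_{t,j}$ and $D_{j,k}=\Delta_{j,k}$. Then $\Theta-\Phi^\circ=\Xi^{\rm I}+\Xi^{\rm II}$, where
$$\Xi^{\rm I}_{t,j}=u_{t,j}\Big(V_j-\hat V_j-\sum_k\hat V_j[k;\Delta_{j,k}]\Big),\qquad \Xi^{\rm II}_{t,j}=(u_{t,j}-\hat u_{t,j})\sum_k\hat V_j[k;\Delta_{j,k}].$$
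The bracket in $\Xi^{\rm I}$ is a sum of at most $2^m$ Kronecker products. Each has factors $\Delta_{j,k}$ in at least two different modes, and all its factors have norm at most two. Lemma S.5 therefore gives
$$[\Xi^{\rm I}]_x\le L^C(\varepsilon^2+T^{-1/4}\varepsilon).$$
For the second term, (S.2), the Cauchy–Schwarz inequality, (S.9) and (S.11) give
$$[\Xi^{\rm II}]_x\le\sum_{j\le J}mj\varepsilon\Big\{T^{-1}\sum_t(u_{t,j}-\hat u_{t,j})^2\phi_{t-j}^2\Big\}^{1/2}\le\sum_{j\le J}mj\varepsilon\,(2\bar u_jr_j)^{1/2}L^{3/4}\le L^C\varepsilon(\varepsilon+\delta)^{\theta/2}.$$
Substituting into (S.10),
$$[\tilde\Theta-\Theta]_F\le L^C\Big[\varepsilon\big\{(\varepsilon+\delta)^{\theta/2}+T^{-1/4}\big\}+\delta\Big].\tag{S.12}$$

*Step 3(c).* By (S.9), $T^{-1}\sum_t|\Theta_{t,j}|^2\ge c$ for $j=1,2$. By Lemma S.3, the new error is bounded by the right side of (S.12), with a larger $C$. Choose $K$ so that $L^C(2L^{-K})^{\theta/2}\le1/4$. Then choose $C_0$ so that $L^CT^{-1/4}\le1/4$ and $L^C\delta\le L^{-K}/2$. For $\varepsilon\le L^{-K}$, the new error is at most $\varepsilon/2+L^C\delta\le L^{-K}$. ∎

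### S.5 Proofs of Theorem 3.3 and the corollaries

**Proof of Theorem 3.3.** Take $K$ from Proposition 3.2 and apply Proposition 3.1. After $i$ rounds, the error is at most $2^{-i}+2L^C\delta$. This proves (3.2). By (S.12), the last fitted array also satisfies $[\tilde\Theta-\Theta]_F\le L^C\delta$.

Write $\varepsilon_*$ for a bound of the form $L^CT^{-1/2}$, and recall that $\delta^2\le2L/T$. The triangle inequality and (S.9) give
$$|\mu_1-a|\le\varepsilon_*,\qquad \Big|\mu_2-ab\prod_k|B_kA_k|\Big|\le\varepsilon_* .$$
Both targets are bounded away from zero, so $|\hat a-a|+|\hat b-b|\le\varepsilon_*$. After matching signs, telescoping gives $|\hat A-A|+|\hat B-B|\le\varepsilon_*$. With (S.2), it also gives
$$\|(\hat A-A)x_t\|+\|(\hat B-B)x_t\|\le\varepsilon_*\sqrt d\,\phi_t .$$

The mode-$k$ unfoldings of $Ax_t$, $\hat Ax_t$, $Bx_t$ and $\hat Bx_t$ have spectral norm at most $C\sqrt{d_{-k}}\,\phi_t$. Hence
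$$|f_k(\hat Ax_t)-f_k(Ax_t)|+|f_k(\hat Bx_t)-f_k(Bx_t)|\le C\varepsilon_*\phi_t^2 .$$
By (S.1), the mean of $f_k(x_t)-f_k(Ax_t)-f_k(Bx_t)$ is $O_k=\operatorname{Tr}_{-k}(\Omega)/d_{-k}$, whose eigenvalues lie in $[1/\kappa,\kappa]$. Lemma S.2 and (S.9) now give $|\hat O_k-O_k|\le\varepsilon_*$ with probability at least $1-C/L$. Since $\Omega=(\operatorname{tr}O_1/d_1)^{1-m}\bigotimes_kO_k$, this proves (3.3).

Steps 1, 2 and 4 and the extraction map are linear algebra on matrices of polynomial size. Each problem in Step 3 minimizes a convex quadratic over a product of intervals and spectral-norm balls. On the events above, its diameter and smoothness constant are polynomial in $d$. Projected gradient descent therefore reaches accuracy $1/d$ in polynomially many steps. ∎

**Proof of Corollary 4.1.** If $|N|=1$, then $\big|M/|M|-N\big|\le2|M-N|$. The map $\operatorname{off}$ is a contraction for $|\cdot|$, and the spillover measures are invariant to sign. Apply (3.2). ∎

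**Proof of Corollary 4.2.** We have
$$\hat H_{T+1}=\sum_{j=0}^{T-1}\hat B^j\big(\hat\Omega+\hat Ax_{T-j}x_{T-j}^\top\hat A^\top\big)(\hat B^j)^\top .$$
The matrix $H_{T+1}$ is the corresponding infinite sum with the true coefficients. Its tail has expected trace at most $Cd\beta^{2T}$.

Since $\|\hat B\|,\|B\|\le\beta$, telescoping and (S.2) give, with matching signs,
$$|\hat B^j\hat\Omega(\hat B^j)^\top-B^j\Omega(B^j)^\top|\le C(j+1)\beta^{2j}\varepsilon_*,\qquad \|(\hat B^j\hat A-B^jA)x_t\|\le C(j+1)\beta^j\varepsilon_*\sqrt d\,\phi_t .$$
Use $\|M\|_*\le d|M|$ and $\|yy^\top-zz^\top\|_*\le\|y-z\|(\|y\|+\|z\|)$. The terms with $j<T$ then contribute at most
$$Cd\,\varepsilon_*\sum_j(j+1)\beta^{2j}(1+\phi_{T-j}^2).$$
The sum has mean at most $CL$. Markov's inequality and $\|H_{T+1}\|_*\ge d/\kappa$ complete the proof. ∎

### S.6 Proof of Theorem 3.4

Throughout, $\Omega=I_d$, $b=b_0$ and the factors are orthogonal. Thus $\Gamma=(1-b_0^2)^{-1}I_d$ for all models considered.

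*Removing the infinite past.* Let $x^\circ$ solve (2.2) for $t>-J$, with $x_t^\circ=0$ for $t\le-J$. Condition on $\xi$ and $(e_s)_{s\le0}$. Over the dates $1,\dots,T$, the two processes satisfy $(I-\boldsymbol\Theta)\mathbf x=\mathbf e+\boldsymbol\mu$ and $(I-\boldsymbol\Theta)\mathbf x^\circ=\mathbf e+\boldsymbol\mu^\circ$. The total variation distance between their laws is therefore at most
$$C\,\mathbb E\|\boldsymbol\mu-\boldsymbol\mu^\circ\|\le C\sum_{t\ge1}\sum_{s\le0}\beta^{t-s}\sqrt d\,\rho^{(s+J)_+}\le CJ\sqrt d\,\rho^J=o(1).$$
It suffices to prove the bounds, with $0.4$ in place of $1/3$, for an observer who sees $x_t^\circ$ for $-J<t\le T$.

*The factors.* Let $d_*$ be the largest mode dimension, so that $d_*^2\ge p/m$ and $d_*\to\infty$. At least half of the sign matrices $G$ of order $\lfloor d_*/2\rfloor$ satisfy $\|G\|\le C\sqrt{d_*}$. By Hoeffding's inequality and greedy packing, at least $e^{cp}$ of these differ pairwise in at least a quarter of their entries. Define
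$$Z_G=d_*^{-1/2}\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix},\qquad U_G=\exp(\epsilon Z_G),\qquad \epsilon=c'\min\{1,p/(Td)\}^{1/2},$$
padding $Z_G$ with zeros if $d_*$ is odd. The matrices $U_G$ are orthogonal. For small $c'$, the exponential series gives
$$c\epsilon\le\operatorname{dist}(U_G,U_{G'})=|U_G-U_{G'}|\le C\epsilon\qquad(G\ne G').$$

Let $a=a_0$. Use $U_G$ as the ARCH factor, or as the GARCH factor, of the largest mode, and set all other factors to the identity. Reveal $\xi$ to the observer as well. Write $W_j$ and $W_j'$ for the values of $B^{j-1}A$ under $G$ and $G'$. In either case $|W_j-W_j'|\le Cjb_0^j\epsilon$. By the chain rule and $\mathbb Ex_t^\circ x_t^{\circ\top}\preceq CI$, the Kullback–Leibler divergence is
$$\frac12\sum_{-J<t\le T}\mathbb E\Big\|\Gamma^{-1/2}\sum_j\xi_{t,j}(W_j-W_j')x_{t-j}^\circ\Big\|^2\le CTd\,\epsilon^2\le Cc'^2p .$$
For small $c'$, Fano's inequality proves the first two bounds.

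*The scale.* Now keep $\xi$ hidden. Take $B=b_0I_d$ and compare $A=aI_d$ with $A=a'I_d$, where $a,a'\in[a_0,2a_0]$. The conditional covariances are $\Gamma+a^2S_t$ and $\Gamma+a'^2S_t$, where
$$S_t=\sum_{j\ge1}b_0^{2j-2}x_{t-j}^\circ x_{t-j}^{\circ\top}.$$
If $\lambda_i$ are the eigenvalues of $S_t$, the conditional divergence is at most $C(a-a')^2\sum_i\min(1,\lambda_i)$.

The matrix $S_t$ is the sum of a matrix of rank at most $J$ and a positive semidefinite remainder with expected trace at most $Cdb_0^{2J}\le1$. The total divergence is thus at most $CTJ(a-a')^2$. Take $|a-a'|=c'/\sqrt{T\log d}$ with $c'$ small. Since $\operatorname{dist}(aI_d,a'I_d)=|a-a'|$, Le Cam's two-point inequality proves the last bound. ∎
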